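# Rational Voters vs a Byzantine Minority: Near-Optimal Validity in Every Equilibrium, Given a Random Beacon

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study blockchain consensus among $n$ processes, of which at most $f$ are Byzantine and the others are rational voters. A rational process pays $c_{check}$ to check a block and loses $\kappa$ if an invalid block is accepted. We ask what a protocol can guarantee in *every* equilibrium, against *every* Byzantine strategy, when $\rho=c_{check}/\kappa$ is small. We assume synchronous broadcast with simultaneous votes, a random beacon, corruptions chosen before the beacon is drawn, and valid proposals from rational processes.

Our *first* contribution is a two-phase protocol with a flat reward. If $f/n$ is at most a constant below $1/2$, all its equilibria decide a valid block except with probability $O(\rho\log^2(1/\rho))$, uniformly in $n$. The bound degrades linearly with bribes and with the voters' regret.

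Our *second* contribution shows that this is nearly optimal. Every protocol whose payments depend only on messages and coins has, against some adversary, an equilibrium that fails with probability at least $\min\{f/n,\rho/2\}$. When $f\ge n/2$, this probability is at least $1/2$.

## 1 Introduction

In a consensus-based blockchain, validators check proposed blocks and vote on them. Classical analyses assume that most validators do so faithfully. Checking is costly, however, and fault tolerance weakens the reason to pay for it. If a protocol survives one more faulty vote, a validator can stop checking without changing the outcome.

Amoussou-Guenou, Biais, Potop-Butucaru and Tucci-Piergiovanni [1] modelled this conflict as a game between rational and Byzantine processes. They found that rational processes can be led to check by being *pivotal*, that is, by knowing that their own vote may let an invalid block through. Their good equilibrium uses a known number of Byzantine processes with a fixed strategy. It also coexists with an equilibrium in which no block is accepted.

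A designer chooses neither the adversary nor the equilibrium. We therefore ask whether pivotality can secure consensus whatever these are, how many faults can then be tolerated, and with what error.

**Our contribution.** We work in the synchronous model of [1], with a random beacon and with corruptions chosen before the beacon is drawn. Rational processes propose valid blocks, and are free to check and vote as they please. Byzantine processes are arbitrary, and may give rational processes true or misleading advice. Payments may be arbitrarily large, but cannot depend directly on the validity of a block.

Let $\varepsilon^*$ be the infimum, over all protocols, of the failure probability under the worst adversary and the worst equilibrium.

**Theorem.** *In this model, let $1\le f<n$ and $\rho=c_{check}/\kappa\in(0,1)$. If $f\ge n/2$, then $\varepsilon^*\ge1/2$. If $f<n/2$, put $\eta=1-2f/n$ and $m=\min\{n,\lceil 8\eta^{-2}\ln(1/\rho)\rceil\}$. Then*

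$$\min\Big\{\frac fn,\frac\rho2\Big\}\ \le\ \varepsilon^*\ \le\ 768\,\eta^{-5}m^2\rho .$$

*If $n\ge3f$, we also have $\varepsilon^*\le3n^2\rho$.*

The resilience threshold is thus exactly one half. Below it, the optimal error is $\Theta(\rho)$ as $\rho\to0$ for fixed $n$ and $f$. For a fixed ratio $f/n$, it is determined up to a factor $O(\log^2(1/\rho))$, uniformly in $n$.

The upper bound is the main result, and it needs no deposits or slashing. It rests on a voting rule under which rational voters are *pivotal in proportion to the risk*. For every profile of votes, the reductions in risk that they could achieve individually add up to a constant fraction of the risk itself. Whenever the risk is large, somebody therefore gains by checking. The same inequality bounds the effect of bribes and covers voters who learn over time.

**Related work.** The closest works are [1] and its sequels [2, 3]. In [3], adversaries pursue a specified objective, voters for an invalid block can be slashed, and a modified protocol produces only valid blocks in equilibrium. We quantify instead over all Byzantine strategies and all equilibria, and in our model zero error is then impossible. Other games with rational and Byzantine processes concern message forwarding [4], or the procurement of proofs that are free to verify [5].

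The reluctance to check is known as the verifier's dilemma [6]. Forced errors [7] and Byzantine-robust peer prediction [8] aim to make honest checking *an* equilibrium. Our lower bound of order $\rho$ is a quantitative form of this dilemma. Our bound for $f\ge n/2$ adapts the usual symmetry argument.

Committees with costly information are studied in [9, 10]. Pei and Strulovici [11] show that implementation in all equilibria requires agents who care about the state, and they obtain it by listening to a single such agent. Akkar [12] shows that a dictatorship is optimal against a lobbyist who supplies information. In our setting a dictator would be Byzantine with probability up to $f/n$. The mechanisms of [13] reach the informed outcome in favourable equilibria, and guarantee the uninformed benchmark in all equilibria. Eliaz [14] allows faulty agents, but his agents know the state for free.

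Our construction uses three known ideas. Randomizing a voting rule keeps voters pivotal, as in Laslier and Weibull [15]. Our cap on rejections is a linking constraint in the sense of Jackson and Sonnenschein [16]. The passage from a pointwise inequality to equilibria and learning is Roughgarden's smoothness method [17]. To our knowledge, the voting rule, Lemma 1 and the resulting guarantee are new.

## 2 Blockchain Consensus with Rational Voters

### 2.1 System Model

The set of processes is $\Pi=\{1,\dots,n\}$. Except in Corollary 2, we consider one height of the blockchain.

**Communication.** As in [1], time is divided into synchronous phases, and each protocol message reaches all processes in the phase in which it is sent. Messages of the same phase are simultaneous: nobody sees one before sending their own. We add a *random beacon*, which publishes fresh random values at prescribed times.

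**Process behavior.** Before any beacon value is published, an adversary selects a set $B$ of at most $f$ Byzantine processes, possibly at random. The other processes are rational. The protocol knows the bound $f$, but neither $B$ nor its size.

**Blocks.** Each process has one block to propose. The adversary chooses the validity of Byzantine blocks. A rational process holds a valid block and proposes it when asked, which is the usual input condition of validated agreement [18]. This restricts the action space of [1], where rational processes may propose invalid blocks, although they do not in the good equilibrium found there. To a rational process, valid and invalid blocks look alike until they are checked.

### 2.2 Consensus and the Prescribed Protocol

A *protocol* has finitely many phases and possible messages. It ends with a public decision $D\in\Pi\cup\{\bot\}$, which names the process whose block is accepted, if any. It also gives each process a payment $\pi_i$, which we count net of sending costs. The decision and the payments depend only on the messages and the beacon.

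*Agreement* holds because $D$ is public. *Termination* means that $D\neq\bot$, and *Validity* means that the accepted block is valid. An execution *fails* if it violates either property.

**The prescribed protocol.** Algorithm 1 has two integer parameters: a committee size $m\le n$ and a fault bound $0\le t<m/2$. We write $g=m-2t$.

**Algorithm 1.**

```
The beacon draws a uniformly random committee of m processes,
renamed 1, ..., m.

Phase PROPOSE, at member i
  send:      broadcast own block
  delivery:  collect the m proposals
  compute:   check them all and let V be the set of valid ones
             S_i := V if |V| >= m - t, and {1, ..., m} otherwise

Phase VOTE
  send:      member i broadcasts its ballot S_i
  delivery:  every process collects the ballots
  compute:   the beacon draws proposal b with probability
             proportional to the weight w_b defined in (1)
             every process decides b
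```

A ballot is a set of *at least $m-t$* approved proposals. A missing or malformed ballot is read as approving everything. Each member who sends a well-formed ballot pays $c_{send}$ and receives a flat reward $R\ge c_{send}$.

A missing or malformed proposal is replaced by a copy of the well-formed proposal of lowest index. If there is none, the whole committee is Byzantine, and $D=\bot$. Invalid proposals therefore occupy only the positions of Byzantine members.

**The weights.** Let $a_b$ be the number of ballots approving $b$, let $A=\sum_ba_b$, and write $x^+=\max\{x,0\}$. Define

$$u_b=(a_b-t)^+,\qquad Q=\sum_b\min\{u_b,g\},\qquad z=\Big(\frac{mg}2-Q\Big)^+,\qquad w_b=u_b+\frac z2\cdot\frac{a_b}A. \tag{1}$$

When $3t\le m$, we will see that $z=0$. The rule is then a variant of the quorum rule of [1], with all votes cast in advance. One draws a proposal and a quorum $\nu\in\{t+1,\dots,m\}$ uniformly, accepts the proposal if it has at least $\nu$ approvals, and repeats otherwise.

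The term $z$ is what allows resilience up to one half. Take $m=7$ and $t=3$. Suppose that everybody approves the three invalid proposals and one valid proposal, and that no valid proposal has more than two approvals. Without $z$, an invalid block is chosen with certainty and no single voter can change this. The term $z$ responds to such a concentration of approvals and restores each voter's influence.

### 2.3 The Game

**Actions and information.** A rational process chooses which blocks to check and how to vote. A check costs $c_{check}$, reveals the validity of one block, and is not observed by others. A process observes its own type, its own checks, the messages it receives and the beacon. Processes may also exchange free private messages, from a finite set, before voting.

**Objective of rational players.** Process $i$ maximizes the expectation of

$$\pi_i-c_{check}\cdot(\text{number of blocks it checks})-\kappa\cdot\mathbf 1\{\text{an invalid block is accepted}\}.$$

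**Byzantine players.** We assume no objective for them. The adversary coordinates them, knows the validity of every block, and may use the free messages to advise rational processes.

**Equilibrium concept.** An adversary's strategy induces a finite game among the rational processes. An *equilibrium* is a Bayesian Nash equilibrium of this game, possibly mixed, so equilibria exist. Our upper bounds apply in particular to the Perfect Bayesian equilibria considered in [1].

**Problem definition.** We seek

$$\varepsilon^*=\inf_{\text{protocols}}\ \sup_{\text{adversaries}}\ \sup_{\text{equilibria}}\ \Pr(\text{failure}).$$

The probability is over all randomness, including the adversary's. The protocol may depend on $n$, $f$ and the costs.

## 3 Equilibria for Rational Voters

### 3.1 Equilibrium when $f\ge n/2$

**Proposition 1.** *If $n/2\le f<n$, every protocol has, against some adversary, an equilibrium that fails with probability at least $1/2$.*

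Each half of the processes can behave as though the other half were faulty, and the protocol cannot tell which half is right.

*Proof.* Split $\Pi$ into two non-empty groups of size at most $f$. Consider an auxiliary game in which all $n$ processes are rational. The checks of each process report that its own group's blocks are valid and that the other group's are invalid. It loses $\kappa$ if a block of the other group is accepted. Payments and checking costs are unchanged. Let $\sigma$ be a Nash equilibrium of this finite game.

The adversary corrupts one of the two groups, chosen uniformly, and makes all its blocks invalid. The corrupted processes play $\sigma$, with their checks answered as in the auxiliary game.

Every rational process then faces exactly the auxiliary game, so $\sigma$ is an equilibrium. The law of $D$ does not depend on which group is corrupted. The failure probability is therefore $\Pr(D=\bot)+\frac12\Pr(D\ne\bot)\ge\frac12$. ∎

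### 3.2 Equilibria when $f<n/2$

We first show that some error is unavoidable. Given a strategy profile $\sigma$ and $\delta\in[0,1]$, the *imitator* $\mathcal A(\sigma,\delta)$ is the following adversary.

- It corrupts a uniformly random set of $f$ processes.
- With probability $\delta$, independently, it makes all their blocks invalid. Otherwise it makes them all valid.
- Each corrupted process $j$ plays $\sigma_j$, with every check answered "valid".

**Proposition 2.** *Fix any protocol, and let $1\le f<n$.*

1. *If $\delta f/(n-1)\le\rho$, there is a profile $\sigma$ in which nobody checks and which is an equilibrium against $\mathcal A(\sigma,\delta)$.*
2. *Suppose that each $\pi_i$ ranges in an interval of length $\Delta$ and that $\delta<c_{check}/(\kappa+\Delta)$. Then, in every profile $\sigma$ that is an equilibrium against $\mathcal A(\sigma,\delta)$, almost surely nobody checks.*

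*In both cases the failure probability is at least $\delta f/n$.*

The imitator attacks so rarely that a check is not worth its cost. Part 1 holds however large the payments are. Part 2 shows that, when payments are at most of order $\kappa$, selecting a better equilibrium does not help against an imitator.

*Proof.* Let $X$ be the set of processes whose block is invalid. Let $\omega$ collect the beacon values and the random tapes used by the strategies. It is independent of $(B,X)$. If nobody checks, the execution depends only on $\omega$. An accepted block is then invalid with probability $\delta f/n$, which proves the last assertion.

*Part 1.* Put $p=\delta f/(n-1)$. Given that $i$ is rational, each other block is invalid with probability $p$. Let $\sigma$ be a Nash equilibrium of the finite game in which checks are forbidden and $i$ receives $\pi_i-\kappa p\,\mathbf 1\{D\notin\{i,\bot\}\}$. Against $\mathcal A(\sigma,\delta)$, this gives the true expected payoff of every strategy without checks. No such strategy is therefore a profitable deviation.

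Now condition on $i$ being rational, and let $\sigma_i'$ be any deviation. Define $\sigma_i''$ to draw an independent copy $X'$ of $X$ and to simulate $\sigma_i'$, answering its checks from $X'$. This strategy makes no real check. The other processes' behavior does not depend on $(B,X)$. Hence both strategies give the same law of messages, and the same expected payment.

Let $E$ be the event that $\sigma_i'$ makes a check. It depends only on $\omega$, and outside $E$ the two executions coincide. On $E$, the strategy $\sigma_i''$ saves at least $c_{check}$. Its execution is independent of $X$, so it accepts an invalid block with conditional probability at most $p$. Its expected payoff thus exceeds that of $\sigma_i'$ by at least $(c_{check}-\kappa p)\Pr(E)\ge0$. Hence $\sigma_i'$ is not profitable either.

*Part 2.* Suppose that checks occur with positive probability. Take the first step at which the strategy of some process $i$ prescribes a check with positive probability, and let $E$ be the event that it does. Up to this step the execution depends only on $\omega$, so $E$ is independent of $(B,X)$.

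Let $i$ deviate on $E$ by skipping this check and all later ones, acting as if each answer were "valid". On $E$ it saves at least $c_{check}$. If $X=\emptyset$, the execution is unchanged. Otherwise $i$ loses at most $\kappa+\Delta$ through the decision and the payment. Its expected gain is at least $(c_{check}-\delta(\kappa+\Delta))\Pr(E)>0$, a contradiction. ∎

We now turn to Algorithm 1. Its analysis rests on the following property of the weights (1), which involves no beliefs or incentives.

**Lemma 1.** *Fix any ballots $S_1,\dots,S_m$. Let $X$ be any set of at most $t$ proposals, let $V$ be its complement, and let $H$ be any set of at least $m-t$ members. Let $P$ be the probability that the chosen proposal lies in $X$, and let $P^i$ be this probability after $S_i$ alone is replaced by $V$. Then $P^i\le P$ for every $i$, and*

$$\sum_{i\in H}(P-P^i)\ \ge\ \mu P,\qquad\text{where }\ \mu=\begin{cases}1/3&\text{if }3t\le m,\\ (g/m)^5/8&\text{otherwise.}\end{cases}$$

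We will take $X$ to be the invalid proposals and $H$ the rational members, so that $P-P^i$ measures how pivotal $i$ is. An invalid proposal has $u_b>0$ only if rational members approve it, and each of them can lower $u_b$. This helps as long as valid proposals keep some weight, which the cap on rejections and the term $z$ ensure.

If all rational members vote $V$, the lemma gives $P=0$. Algorithm 1 is therefore also correct in the classical sense, whenever the committee has at most $t$ Byzantine members.

*Proof.* Put $\gamma=g/m$ and $q=\sum_{b\in X}a_b/A$. Let $U_X$ and $U_V$ be the sums of $u_b$ over $X$ and over $V$. The total weights of these two sets are

$$W_X=U_X+\frac{zq}2,\qquad W_V=U_V+\frac{z(1-q)}2 .$$

With $W=W_X+W_V$, we have $P=W_X/W$. A superscript $i$ denotes a quantity after $S_i$ is replaced by $V$. The proof has four steps.

*Step 1: the set $V$ always keeps a share of the weight.* Each ballot approves at least $m-2t=g$ elements of $V$, and $A\le m^2$. Hence $1-q\ge\gamma$. Since $Q\le tg+U_V$, we also have

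$$z\ge \frac{mg}2-tg-U_V=\frac{g^2}2-U_V .$$

Together these give $W_V\ge\frac\gamma2(U_V+z)\ge\gamma^3m^2/4$. In particular, the lottery is well defined.

Next, we show that $W\le m^2$. This is clear if $z=0$. If $z>0$, then $Q<mg/2$, and the inequality $u_b\le\frac mg\min\{u_b,g\}$ gives $\sum_bu_b\le m^2/2$. Moreover $z/2\le m^2/4$. We conclude that

$$W_V/W\ge\gamma^3/4. \tag{2}$$

*Step 2: the effect of correcting one ballot.* Replacing $S_i$ by $V$ can only lower approvals in $X$ and raise approvals in $V$. Thus $\alpha_i=U_X-U_X^i$ and $\beta_i=U_V^i-U_V$ are non-negative. The change in $Q$ lies in $[-\alpha_i,\beta_i]$, so

$$z-\beta_i\le z^i\le z+\alpha_i .$$

Let $x_i=|S_i\cap X|$ and $y_i=|V\setminus S_i|$. Then

$$q^i=\frac{qA-x_i}{A+y_i-x_i}\le\frac{qA}{A+y_i}\le q-\frac{q\,y_i}{m^2}.$$

The last inequality uses $A+y_i=\sum_{j\ne i}|S_j|+|S_i\cup V|\le m^2$. Define

$$d_i=\frac{\alpha_i}2+\frac{zq\,y_i}{2m^2}\ \ge0 .$$

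The bounds on $z^i$ and $q^i$ give

$$W_X^i\le U_X-\alpha_i+\frac{(z+\alpha_i)q^i}2\le W_X-d_i,$$

$$W_V^i\ge U_V+\beta_i+\frac{(z-\beta_i)(1-q)}2\ge W_V .$$

Consequently,

$$P-P^i\ \ge\ \frac{W_X}W-\frac{W_X-d_i}{W-d_i}\ =\ \frac{d_iW_V}{W(W-d_i)}\ \ge\ \frac{d_iW_V}{W^2}\ \ge\ 0. \tag{3}$$

*Step 3: summing over $H$.* Take $b\in X$ with $u_b>0$. At most $t$ members lie outside $H$, so at least $a_b-t=u_b$ members of $H$ approve $b$. Correcting any one of their ballots lowers $u_b$ by one. Therefore

$$\sum_{i\in H}\alpha_i\ge U_X. \tag{4}$$

Now take $b\in V$. The number of members of $H$ who do not approve $b$ is at least

$$(m-t-a_b)^+\ge(g-u_b)^+=g-\min\{u_b,g\}.$$

If $z>0$, then $Q<mg/2$, and summing over $b\in V$ gives

$$\sum_{i\in H}y_i\ge(m-t)g-Q>\frac{g^2}2 .$$

Whether or not $z$ is positive, it follows that

$$\sum_{i\in H}d_i\ge\frac{U_X}2+\frac{\gamma^2}2\cdot\frac{zq}2\ge\frac{\gamma^2}2W_X .$$

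Combining this with (3) and (2), we obtain

$$\sum_{i\in H}(P-P^i)\ge\frac{\gamma^2}2\cdot\frac{W_X}W\cdot\frac{W_V}W\ge\frac{\gamma^5}8P .$$

*Step 4: the case $3t\le m$.* Here $u_b\le m-t\le2g$, so $\min\{u_b,g\}\ge u_b/2$. Also $\sum_bu_b\ge A-mt\ge mg$. Hence $Q\ge mg/2$, and $z=0$ for every profile of ballots.

It follows that $W_X^i=W_X-\alpha_i$, so (3) holds with $\alpha_i$ in place of $d_i$. By (4), the sum over $H$ is at least $P(1-P)$. Finally, $P\le t(m-t)/(mg)\le2t/m\le2/3$, which gives $\mu=1/3$. ∎

To apply the lemma, consider an execution of Algorithm 1 and a rational member $i$. Its *regret* $r_i$ is the payoff it would have obtained by checking all proposals and sending the prescribed ballot, minus its actual payoff. The other ballots are held fixed, and both payoffs are averaged over the final lottery. For Byzantine processes and non-members, put $r_i=0$. Let $\mathrm{Reg}=\mathbb E\sum_ir_i$.

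**Proposition 3.** *Suppose that the committee has more than $t$ Byzantine members with probability at most $\varphi$. Put*

$$\varepsilon_0=\varphi+\frac{m^2\rho+m\varphi}{\mu}.$$

*Against every adversary, and however the rational processes check and vote, Algorithm 1 satisfies*

$$\Pr(\text{failure})\le\varepsilon_0+\frac{\mathrm{Reg}}{\mu\kappa}. \tag{5}$$

*In every equilibrium, $\Pr(\text{failure})\le\varepsilon_0$.*

The proposition does not say that following Algorithm 1 is an equilibrium. Members may skip checks, trust the adversary's advice or abstain. It says that they do so in equilibrium only while the resulting risk is small. In particular, the coordination failure of [1] cannot occur.

*Proof.* Let $X$ be the set of invalid proposals and $H$ the set of rational members. Let $G$ be the event that at most $t$ members are Byzantine. On $G$ we have $|X|\le t$ and $|H|\ge m-t$, a block is decided, and the prescribed ballot is $V$.

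Consider $i\in H$ on $G$. The prescribed behavior would give it $R-c_{send}-mc_{check}-\kappa P^i$. Since $R\ge c_{send}$, its actual payoff is at most $R-c_{send}-\kappa P$. Thus $r_i\ge\kappa(P-P^i)-mc_{check}$, and Lemma 1 gives

$$\sum_ir_i\ge\mu\kappa P-m^2c_{check}\qquad\text{on }G.$$

Outside $G$, each rational member has $r_i\ge-\kappa-mc_{check}$. Taking expectations,

$$\mathrm{Reg}\ge\mu\kappa\,\mathbb E[P\,\mathbf 1_G]-m^2c_{check}-m\kappa\varphi .$$

The final draw is fresh, so $\Pr(\text{failure})\le\varphi+\mathbb E[P\,\mathbf 1_G]$. This proves (5).

Now fix an equilibrium. Process $i$ can deviate as follows: it behaves as before until the vote, then checks the remaining proposals and sends the prescribed ballot. Checks are private and ballots are simultaneous, so the other ballots are unaffected. The ex ante gain from this deviation is $\mathbb E\,r_i$, which must be non-positive. Hence $\mathrm{Reg}\le0$. ∎

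*Proof of the Theorem.* The case $f\ge n/2$ is Proposition 1. For the other lower bound, apply part 1 of Proposition 2 with $\delta=\min\{1,\rho(n-1)/f\}$. The failure probability is at least $\min\{f/n,\rho(n-1)/n\}\ge\min\{f/n,\rho/2\}$.

For the upper bound, use Algorithm 1 with the stated $m$. If $m=n$, take $t=f$. Then $\varphi=0$ and $g/m=\eta$.

Otherwise take $t=\lfloor(1/2-\eta/4)m\rfloor$, so that $g/m\ge\eta/2$. By Hoeffding's inequality for sampling without replacement [19], the committee contains at least $(f/n+s)m$ Byzantine members with probability at most $e^{-2s^2m}$. Taking $s=\eta/4$ allows $\varphi=e^{-\eta^2m/8}\le\rho$.

In both cases $\mu\ge\eta^5/256$, and so $\varepsilon_0\le3m^2\rho/\mu\le768\,\eta^{-5}m^2\rho$.

Finally, if $n\ge3f$, take instead the whole of $\Pi$ as the committee, with $t=f$. Then $\varphi=0$ and $\mu=1/3$, so $\varepsilon_0=3n^2\rho$. ∎

Inequality (5) also holds out of equilibrium, which has two further consequences.

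**Corollary 1.** *Suppose that rational processes in Algorithm 1 also receive non-negative side payments, which may depend arbitrarily on the execution. An equilibrium in which these have total expectation $L$ fails with probability at most $\varepsilon_0+L/(\mu\kappa)$.*

Under majority voting, a briber can capture a committee almost for free by promising to pay only pivotal voters [20]. Here each unit of failure probability above $\varepsilon_0$ costs at least $\mu\kappa$ in expected payments actually made. Side payments can also represent fees earned by the proposer of the accepted block.

*Proof.* The deviation in the proof of Proposition 3 can cost $i$ at most its expected equilibrium side payment. So $\mathbb E\,r_i$ is at most that amount, and $\mathrm{Reg}\le L$. ∎

**Corollary 2.** *Run Algorithm 1 for $K$ heights, and let the adversary choose $B$ anew before each committee is drawn. Suppose that each process has expected cumulative regret at most $o(K)$. Then the expected fraction of heights that fail is at most $\varepsilon_0+o(1)$.*

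This guarantee does not require the voters to know the adversary's strategy or to converge to an equilibrium.

*Proof.* Apply (5) at each height, conditionally on the past, and sum the expectations. ∎

## 4 Conclusion and Future Work

With simultaneous broadcast, a random beacon and valid proposals from rational processes, pivotality secures consensus in every equilibrium against any Byzantine minority chosen in advance. The error is nearly linear in $c_{check}/\kappa$, and no scheme of message-based payments can make it smaller than linear.

We have not closed the factor $\log^2(1/\rho)$ between the bounds, and we have not optimized the constants. Our analysis does not cover rational processes that forge or withhold proposals, nor equilibria sustained by threats across heights. It also remains open whether a comparable guarantee is possible without a beacon, or under partial synchrony.
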